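# Maximum Biclique Search and Approximate Counting: A Dichotomy for Finitely Many Forbidden Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding a maximum edge biclique in a bipartite graph is NP-hard, and exact solvers stop branching when they reach one of a few polynomial-time solvable cases. We determine all such cases that are defined by finitely many forbidden induced subgraphs, assuming P ≠ NP. Call a forest a claw forest if each component is a path or a subdivided claw. The problem is polynomial if, for each of the two sides, some forbidden graph is the bipartite complement of a claw forest whose degree-three vertices all lie on that side. Otherwise it is NP-hard.

The same boundary governs the set of all bicliques. On every tractable class, we build in deterministic polynomial time an index of unions and products that represents exactly the bicliques, even when exponentially many are maximal. Together with a theorem of Meel and de Colnet, this gives a fully polynomial randomized approximation scheme for counting $(p,q)$-bicliques, with $p$ and $q$ part of the input, and an almost uniform sampler. On every other finitely defined class, such an index needs size $2^{\Omega(n)}$ in the worst case, and no such scheme exists unless NP = RP. The polynomial exponents depend on the forbidden graphs and are very large.

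## 1 INTRODUCTION

A biclique is the basic model of a cohesive group in a bipartite graph. Two standard tasks are to find a biclique with the most edges [21] and to count the bicliques with prescribed side sizes [29]. The first is NP-hard [25], as is the second when the sizes are part of the input.

A recent study [1] approaches maximum biclique search through vertex covers of the bipartite complement. Its branching algorithm stops in two polynomial-time solvable cases. In one, all vertices on one side of the complement have degree at most one. In the other, the complement is a path or a cycle. Each case excludes a small pattern from the complement: a three-vertex path or a claw. This suggests a general question: *which excluded patterns make biclique problems tractable?*

We answer this question for search and approximate counting, for every finite set of patterns. A *claw forest* is a bipartite graph in which every component is a path (possibly a single vertex) or a tree with exactly three leaves. It is *$U$-centered* if all its degree-three vertices lie on side $U$, and *$V$-centered* is defined likewise. A family $\mathcal F$ of bipartite graphs is *tame* if the bipartite complement of some member is a $U$-centered claw forest, and that of some member is a $V$-centered claw forest. The two members may coincide.

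**Theorem 1.1.** *Fix a finite family $\mathcal F$, and consider the bipartite graphs that contain no member of $\mathcal F$ as a side-preserving induced subgraph.*

*(A) If $\mathcal F$ is tame, then on these graphs:*

1. *a factorized index of all bicliques (Definition 2) can be built in deterministic polynomial time;*
2. *a maximum edge biclique under any size constraints $\tau_U,\tau_V$ can be found in deterministic polynomial time;*
3. *the $(p,q)$-bicliques, with $p,q$ part of the input, can be counted by a fully polynomial randomized approximation scheme (FPRAS) and sampled almost uniformly in polynomial time.*

*(B) If $\mathcal F$ is not tame, then on these graphs:*

1. *factorized indexes require size $2^{\Omega(n)}$ on an infinite family of $n$-vertex instances;*
2. *maximum edge biclique search is NP-hard, even for $\tau_U=\tau_V=1$;*
3. *counting $(p,q)$-bicliques has no FPRAS unless NP = RP.*

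**Contributions.** The proof has three parts.

**Guard-based separation.** Bicliques are independent sets of the complement. Even on tame classes, that complement can be dense and have no small separator. We separate it instead by a constant number of common neighborhoods, each specified by a constant number of vertices (Section 3).

**A hull-based index.** Repeated separation makes the descriptions of subproblems grow. We keep them bounded by arranging the boundary of a subproblem in a constant number of layers. A hull operation then lets us discard old separators while keeping sibling subproblems disjoint and nonadjacent. This yields a representation of every biclique, which is what counting requires (Section 4).

**Matching lower bounds.** We show that hardness persists when the complement has maximum degree three and its degree-three vertices are far apart and all on one side (Section 5).

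The results are theoretical, and we report no experiments. We do not obtain polynomial-time *exact* counting.

## 2 PROBLEM DEFINITION

Let $G=(U,V,E)$ be a bipartite graph with $n$ vertices. Its complement is $H=\overline G=(U,V,(U\times V)\setminus E)$. We call $G$ *$\mathcal F$-free* if no induced subgraph of $G$ is isomorphic to a member of $\mathcal F$ by a side-preserving map. To forbid a graph regardless of sides, one lists all its bipartitions.

All neighborhoods are taken in $H$. For a vertex set $S$, let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$, and let $N[S]=S\cup N(S)$. Two sets are *anticomplete* if they are disjoint and no edge joins them. A set is *connected* if it induces a nonempty connected subgraph of $H$. The *long claw* $S_t$ consists of three paths of $t$ edges with a common end, its center. The disjoint union of $s$ copies is $sS_t$.

**Definition 1 (Biclique).** A $(p,q)$-biclique consists of $p$ vertices of $U$ and $q$ vertices of $V$ with all $pq$ edges present in $G$. We allow an empty side, so the bicliques of $G$ are exactly the independent sets of $H$.

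**Definition 2 (Factorized index).** An index is a rooted directed acyclic graph whose nodes represent families of vertex sets. The *scope* of a node is the set of vertices occurring in leaves below it.

- A leaf represents $\{\emptyset\}$ or $\{\{v\}\}$.
- A union node represents the union of its children's families.
- A product node has children with pairwise disjoint scopes. It represents all unions of one set from each child.

The size is the number of nodes and arcs. It is an index *of $G$* if the root represents exactly the bicliques of $G$.

**Problem Definition.** Given positive integers $\tau_U,\tau_V$, the search problem asks for a $(p,q)$-biclique maximizing $pq$ subject to $p\ge\tau_U$ and $q\ge\tau_V$, or a report that none exists. The counting problem asks for the number of $(p,q)$-bicliques. An FPRAS estimates it within a factor $1\pm\eta$, with probability at least $3/4$, in time polynomial in $n$ and $1/\eta$. An almost uniform sampler has total variation error at most $\eta$ within the same kind of time bound.

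### 2.1 The State-of-the-Art Solutions

Besides the cases in [1], polynomial-time search is known for graphs that exclude the complement of a fixed matching, since they have polynomially many maximal bicliques [26]. These include the chordal bipartite and convex graphs. It is also known for quasi-chain graphs [3] and for twin-free $\mathrm{Star}_{123}$-free graphs [23]. Each of these classes excludes a tame family.

Polynomial-size families of candidate decomposition bags are known for bipartite graphs without an induced seven-vertex path $P_7$ [9]. To our knowledge, polynomial-time maximum biclique search was open already for complements that exclude a longer fixed path.

**Example 1.** The complement of $P_7$ is again $P_7$. The complement of $P_8$ has nine edges on eight vertices, so it contains a cycle. By Theorem 1.1, search on $P_k$-free bipartite graphs $G$ is polynomial for $k\le7$ and NP-hard for $k\ge8$. If instead the complement of $G$ is $P_k$-free, search is polynomial for every fixed $k$.

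## 3 A GUARD-BASED SEPARATION FRAMEWORK

We first reduce tameness to a single condition on $H$.

**Lemma 1.** If $\mathcal F$ is tame, there are $s\ge1$ and $t\ge2$ such that the complement of every $\mathcal F$-free graph has no induced $sS_t$.

*Proof.* Let $f\ge1$ bound the number of vertices in the two claw forests that witness tameness. Put $s=2f$ and $t=f+1$. In an induced $sS_t$, some $f$ copies have their centers on one side, say $U$. Embed each component of the $U$-centered forest in its own copy. A tree with three leaves is placed at the center. A path is placed along a leg, starting at the first or second vertex as its sides require. Then $G$ contains a member of $\mathcal F$. □

Throughout Sections 3 and 4, $H$ is bipartite and has no induced $sS_t$, where $t\ge2$. Constants depend only on $s$ and $t$. Put
$$r=3t+1,\qquad d=sr,\qquad \delta=\frac1{10s^2r^4}.$$

### 3.1 Guards and Thin Distributions

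The *traces* of a set system on $Z$ are the intersections of its members with $Z$. The system *shatters* $Z$ if every subset is a trace. Its VC-dimension is the largest size of a shattered set. We use two classical facts.

- A system of VC-dimension at most $d$ has at most $(m+1)^d$ traces on $m$ points [27].
- For any probability distribution on the finite ground set, some set of points meets every member of probability at least $\eta$ and has size bounded in terms of $\eta$ and the VC-dimension alone. Such a set is an *$\eta$-net* [17].

A fixed polynomial bound on the number of traces bounds the VC-dimension, so it also gives nets of constant size.

**Lemma 2.** The system of neighborhoods $N(u)$ has VC-dimension less than $d$.

*Proof.* Suppose that a set $Z$ of size $d$ is shattered. It has a common neighbor, so it lies on one side. Identify one side of $sS_t$ with a subset of $Z$. The vertices on the other side of $sS_t$ have distinct nonempty neighborhoods. Each of these is the trace of a vertex of $H$, and these vertices complete an induced $sS_t$. □

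The sets $N(u)$ and $N(u)\setminus N(v)$ together have at most $2(m+1)^{2d}$ traces on $m$ points. Let $\kappa\ge1$ be a constant bounding the size of their $(\delta/4)$-nets, and put $\varepsilon=\delta/2^{\kappa+2}$.

**Definition 3 (Guard).** A *basic set* is a singleton or a common neighborhood $\Gamma(P)=\bigcap_{u\in P}N(u)$ with $1\le|P|\le\kappa$. Given an independent set $J$, a *guard for $J$* is a basic set disjoint from $J$. A random nonempty set of at most $r$ vertices is *thin* if it meets each guard with probability at most $\varepsilon$.

For the rest of this section, $J$ is fixed. Note that $N(v)$ is a guard for every $v\in J$.

**Example 2.** Let $H$ be a complete bipartite graph with a pendant vertex added at each vertex, and let $J$ be the set of pendant vertices. Each vertex of $J$ has just one neighbor, and every other neighborhood meets $J$. However, the common neighborhood of two vertices on one side of the complete graph is its whole opposite side, which is a guard.

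**Lemma 3.** Two independently drawn thin sets are joined by an edge with probability at most $r^2\delta$.

*Proof.* Choose a uniformly random vertex from each set, obtaining $x$ and $y$. Both are thin, and it suffices to show that they are adjacent with probability at most $\delta$.

Let $\mu$ be the distribution of $y$, and let $Z$ be a $(\delta/4)$-net as above, with $|Z|\le\kappa$. Call $u$ *heavy* if $\mu(N(u))\ge\delta/2$. For such $u$, the set $P=Z\cap N(u)$ is nonempty. For every $v\in J$,
$$\mu(N(u)\setminus N(v))\ge\delta/2-\varepsilon\ge\delta/4,$$
so $P$ contains a non-neighbor of $v$. Thus $\Gamma(P)$ is a guard containing $u$.

The heavy vertices are therefore covered by $2^\kappa$ guards. The probability that $x$ and $y$ are adjacent is at most $2^\kappa\varepsilon+\delta/2\le\delta$. □

**Lemma 4.** There is a constant $a\ge1$ such that, for every family $\mathcal A$ of nonempty sets of at most $r$ vertices, either $\mathcal A$ supports a thin distribution, or a union of at most $a$ guards meets every member of $\mathcal A$.

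*Proof.* Suppose that $\mathcal A$ is nonempty and supports no thin distribution. By the minimax theorem, there is a random guard that meets each $A\in\mathcal A$ with probability at least $\varepsilon$.

Take the guards as points, and let each $A$ define the set of guards that meet it. Any $m$ guards are specified by a set $Z$ of at most $\kappa m$ vertices. Which of them contain a vertex $u$ depends only on $N(u)\cap Z$ and $\{u\}\cap Z$. Hence this system has at most $((\kappa m+1)^d+\kappa m)^r$ traces on $m$ points. An $\varepsilon$-net gives the required guards. □

Call a vertex set *cheap* if it is covered by at most $a$ guards. Applying Lemma 4 to singletons shows that a set which is not cheap supports a thin random vertex.

### 3.2 Separation Rules

**Lemma 5.** A union of at most $a$ guards meets every induced $S_t$ in $H$.

*Proof.* Otherwise, Lemma 4 gives a thin distribution on these copies. Draw $s$ of them independently. Since $s^2r^2\delta<1$, Lemma 3 shows that with positive probability no edge joins two of them. They are then disjoint, because a shared vertex would have a neighbor in either copy. This is an induced $sS_t$. □

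Once the long claws are removed, every set that is not cheap contains two vertices that we can separate.

**Theorem 3.1.** *Suppose that $H[R]$ has no induced $S_t$, and that $W\subseteq R\setminus J$ is not cheap. Then there are distinct nonadjacent $x,x'\in W$ and a union of at most $2a$ guards that contains an interior vertex of every $x$–$x'$ path in $H[R]$.*

*Proof.* It suffices to consider induced paths.

For $x\in R$, consider the sets $\{y_1,\dots,y_t\}$ such that $xy_1\cdots y_t$ is an induced path in $H[R]$. They support no thin distribution. Otherwise three independent samples would be pairwise anticomplete with positive probability, as in Lemma 5, and would form an $S_t$ centered at $x$. So $a$ guards meet all these sets. These guards meet the interior of every induced path in $H[R]$ that starts at $x$ and has more than $t$ edges.

Suppose that the theorem fails. Then, for distinct nonadjacent $x,x'\in W$, no $a$ guards meet all interiors of induced $x$–$x'$ paths in $H[R]$ with at most $t$ edges. These interiors therefore support a thin distribution $\pi_{xx'}$. Let $\mu$ be a thin distribution on $W$. For equal or adjacent $x,x'$, put $\pi_{xx'}=\mu$.

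For each vertex $\alpha$ of $S_t$, independently draw $x_\alpha$ from $\mu$. Then, for each edge $e=\alpha\beta$, independently draw $Q_e$ from $\pi_{x_\alpha x_\beta}$. Lemma 3 bounds the following bad events.

- Two of the vertices $x_\alpha$ are equal or adjacent with probability at most $\varepsilon+r^2\delta$. Here we use that the singletons in $W$ are guards.
- For $e\ne f$, an edge joins $Q_e$ and $Q_f$ with probability at most $r^2\delta$. Given all the $x_\alpha$, these sets are independent and thin.
- For $\alpha\notin e$, the vertex $x_\alpha$ has a neighbor in $Q_e$ with probability at most $r^2\delta$. The two are independent, and $Q_e$ follows a mixture of thin distributions.

There are fewer than $2r^2$ such events, with total probability less than $4r^4\delta<1$. Fix an outcome that avoids them all.

The sampled paths define a map from a subdivision of $S_t$ into $H[R]$ that preserves adjacency and non-adjacency. Two vertices with the same image would have identical neighborhoods in the subdivision, which is impossible. So $H[R]$ contains an induced subdivision of $S_t$, and hence an induced $S_t$. This is a contradiction. □

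We also need a standard way of finding a long claw. An induced path $y_1\cdots y_t$ is *pendant* if exactly one edge leaves it and this edge is incident with $y_1$.

**Lemma 6.** A connected bipartite graph with three pairwise anticomplete pendant paths, each on $t$ vertices, contains an induced $S_t$.

*Proof.* Let $e_1,e_2,e_3$ be the degree-one ends of these paths. Pass to a minimal connected induced subgraph containing them. Take a shortest $e_1$–$e_2$ path $P$, and a shortest path $P'$ from $e_3$ to a vertex $w$ that has a neighbor on $P$. By minimality, $P$ and $P'$ contain all vertices.

Suppose that $w$ has two neighbors on $P$. The first and last are nonadjacent, since there are no triangles. Deleting the vertices between them contradicts minimality. Thus the subgraph is a tree with leaves $e_1,e_2,e_3$. Its degree-three vertex lies outside the pendant paths, so each leg has at least $t$ edges. □

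## 4 THE HULL-BASED INDEX

We now construct polynomially many subproblems into which every independent set of $H$ can be recursively split. Put
$$h=3t+2,\qquad c_j=3a\cdot2^{h-j}\quad(0\le j\le h),$$
so that
$$c_j=3a+\sum_{i>j}c_i. \tag{1}$$
Let $\mathcal X$ be the family of unions of at most $c_0$ basic sets, including the empty union. It has polynomial size and does not depend on any independent set.

### 4.1 Hulls

Deleting a union of guards may remove vertices that play no role in the separation. A hull puts such vertices back.

**Definition 4 (Hull).** Let $R$ be connected, let $B\subseteq N(R)$, and let $K\subseteq R$ be connected. Let $D(K)$ be the union of the components of $H[(R\cup B)\setminus N[K]]$ that meet $B$. The *hull* of $K$ with respect to $(R,B)$ is the component of $H[R\setminus N[D(K)]]$ that contains $K$.

This is well defined because $K$ is anticomplete to $D(K)$. The hull is also anticomplete to $D(K)$.

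**Lemma 7.** (1) Every vertex of $N(\mathrm{hull}(K))\cap R$ lies in $N(K)$ and has a neighbor in $D(K)$.

(2) If $K$ and $K'$ are anticomplete, their hulls are nested or anticomplete.

*Proof.* (1) Such a vertex $y$ lies in $N[D(K)]$, since otherwise it would belong to the hull. It is not in $D(K)$, since it has a neighbor in the hull. So $y$ has a neighbor in $D(K)$ without belonging to it. This forces $y\in N[K]$, and $y\notin K$.

(2) The set $K'$ lies in one component of $H[(R\cup B)\setminus N[K]]$. It is therefore contained in $D(K)$ or anticomplete to it.

If it is anticomplete, then $D(K)\subseteq D(K')$. So $\mathrm{hull}(K')$ lies in one component of $H[R\setminus N[D(K)]]$, and is contained in or anticomplete to $\mathrm{hull}(K)$. The same argument applies with $K$ and $K'$ exchanged.

It remains to consider $K'\subseteq D(K)$ and $K\subseteq D(K')$. Then $\mathrm{hull}(K)$ is connected, avoids $N[K']$, and meets $D(K')$. Hence it lies in $D(K')$ and is anticomplete to $\mathrm{hull}(K')$. □

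### 4.2 Chains and Layers

**Definition 5 (Chain).** A *chain* is a sequence of connected sets $R_0\supseteq R_1\supseteq\dots\supseteq R_{h+1}$ obtained as follows. The set $R_0$ is a component of $H-X$ for some $X\in\mathcal X$. For $0\le j\le h$,
$$R_{j+1}=\mathrm{hull}_j(K_j),$$
where $K_j$ is a component of $H[R_j\setminus X_j]$ for some $X_j\in\mathcal X$. Here $\mathrm{hull}_0(K)=K$. For $j\ge1$, we put
$$B_j=N(R_j)\cap R_{j-1},$$
and $\mathrm{hull}_j$ and $D_j$ are taken with respect to $(R_j,B_j)$.

The *core* of the chain is $C=R_{h+1}$. Its *layers* are
$$W_j=N(C)\cap(R_j\setminus R_{j+1})\qquad(0\le j\le h).$$

A chain is specified by $h+2$ members of $\mathcal X$ and $h+2$ choices of a component. All chains can thus be listed in polynomial time. Choosing $X_j=\emptyset$ gives $R_{j+1}=R_j$, so any initial part of a chain can be completed by repeating its last set. The definitions also give
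$$W_j\subseteq B_{j+1},\qquad N(C)\cap R_j=W_j\cup\dots\cup W_h. \tag{2}$$

Hulls ensure that a boundary vertex in a high layer starts a long induced path leading away from the core.

**Lemma 8.** Let $0\le j\le h$ and $y\in B_{j+1}$. There is an induced path starting at $y$, called its *tail*, such that:

1. it is a concatenation of paths $P_j,P_{j-1},\dots,P_1$, each with at least one edge;
2. $P_i$ runs from $B_{i+1}$ to $B_i$, and all its vertices except the last lie in $R_i$;
3. all vertices of the tail other than $y$ avoid $N[R_{j+1}]$.

*Proof.* For $j=0$, take the one-vertex path. For $j\ge1$, Lemma 7(1) gives $y$ a neighbor in $D_j(K_j)$. Let $P_j$ be a shortest path from $y$ to $B_j$ within $\{y\}\cup D_j(K_j)$. It is induced, and only its last vertex $x$ lies outside $R_j$. Its vertices other than $y$ avoid $N[R_{j+1}]$.

Append the tail of $x\in B_j$, which exists by induction. Its vertices other than $x$ avoid $N[R_j]$. The concatenation is therefore an induced path with all three properties. □

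**Lemma 9.** If $K\subseteq C$ is connected, then $\mathrm{hull}_j(K)\subseteq C$ for all $0\le j\le h$.

*Proof.* This is immediate for $j=0$. Let $j\ge1$ and $y\in N(C)\cap R_j$. By (2), $y\in B_{i+1}$ for some $i\ge j$. The part $P_i,\dots,P_j$ of its tail lies in $R_j\cup B_j$ and ends in $B_j$. Apart from $y$, it avoids $N[R_{i+1}]\supseteq N[K]$. So $y$ has a neighbor in $D_j(K)$ and is not in $\mathrm{hull}_j(K)$.

The hull is thus a connected set that meets $C$ and avoids $N(C)$, so it lies in $C$. □

The next theorem is the reason why a constant number of layers suffices.

**Theorem 4.1.** *Consider a chain such that $H[R_0]$ has no induced $S_t$, and let $J\subseteq C$ be independent. Then one of $W_t$, $W_{2t+1}$, $W_{3t+2}$ is cheap for $J$.*

*Proof.* Suppose not. For each $j\in\{t,2t+1,3t+2\}$, fix a tail for every vertex of $W_j$, and independently draw a thin random vertex $z_j\in W_j$. Let $Q_j$ consist of the first $t$ vertices after $z_j$ on its tail. By Lemma 8,
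$$\{z_j\}\cup Q_j\subseteq R_{j-t},\qquad Q_j\cap N[R_{j+1}]=\emptyset.$$
In particular, each $Q_j$ is anticomplete to $C$.

Take two of the indices, $i<j$. Since $j-t\ge i+1$, the set $\{z_j\}\cup Q_j$ lies in $R_{i+1}$. It is therefore anticomplete to $Q_i$, and it does not contain $z_i$.

For $y\in Q_j$, the set $N(y)$ is disjoint from $C$, so it is a guard for $J$. As $z_i$ is thin and independent of $Q_j$, it has a neighbor in $Q_j$ with probability at most $t\varepsilon$. Since $3t\varepsilon<1$, some outcome has no such edge for any of the three pairs.

In that outcome, $C$, the three vertices $z_j$ and the three sets $Q_j$ induce a connected subgraph of $H[R_0]$. The $Q_j$ are pairwise anticomplete pendant paths in it. Lemma 6 gives an induced $S_t$, a contradiction. □

### 4.3 Construction of the Index

Algorithm 1 creates one node for each core and records every split of it into hulls. An empty product represents $\{\emptyset\}$.

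**Algorithm 1: The hull-based index**

*Input:* a bipartite graph $G$ whose complement $H$ has no induced $sS_t$.
*Output:* an index of $G$.

1. List $\mathcal X$ and all chains.
2. For each distinct core $C$, create a union node $\langle C\rangle$ with a leaf child $\{\emptyset\}$. If $C=\{v\}$, also give it the leaf child $\{\{v\}\}$.
3. For each chain with core $C$, each $j\in\{0,\dots,h\}$ and each $X\in\mathcal X$:
   - compute $\mathrm{hull}_j(K)$ for every component $K$ of $H[R_j\setminus X]$ with $K\subseteq C$;
   - let $\mathcal M$ be the family of inclusion-maximal sets among these hulls;
   - if $C\notin\mathcal M$, add the product of the nodes $\langle C'\rangle$, $C'\in\mathcal M$, as a child of $\langle C\rangle$.
4. Create a union node as the root. For each $X\in\mathcal X$, give it as a child the product of the nodes $\langle K\rangle$ over the components $K$ of $H-X$.

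**Theorem 4.2.** *For fixed $s$ and $t$, Algorithm 1 runs in polynomial time and returns an index of $G$.*

*Proof.* There are polynomially many chains and members of $\mathcal X$, and hulls are computed by graph search. This gives the time bound.

*The index is well formed and represents only independent sets.* Each $C'\in\mathcal M$ is the core of the chain
$$(R_0,\dots,R_j,C',\dots,C'), \tag{3}$$
so its node exists. Likewise, each component in step 4 is the core of a constant chain. In every product added in step 3, the members of $\mathcal M$ are proper subsets of $C$ by Lemma 9. They are pairwise anticomplete, by Lemma 7(2) if $j\ge1$ and trivially if $j=0$.

By induction on $|C|$, the structure is acyclic, the scope of $\langle C\rangle$ lies in $C$, and every set it represents is independent. The root also combines only pairwise anticomplete sets.

*Every independent set is represented.* Say that an independent set $J\subseteq C$ *fits* a chain if $H[R_0]$ has no induced $S_t$ and, for each $0\le i\le h$, the set $B_{i+1}$ is covered by at most $c_i$ guards for $J$. We claim that $\langle C\rangle$ then represents $J$.

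We use induction on $|C|$. Step 2 handles $|C|=1$, so let $|C|\ge2$. Let $j$ be the smallest index for which $W_j$ is cheap. It exists by Theorem 4.1. Let $X$ be the union of the following guards for $J$:

- at most $a$ guards covering $W_j$;
- for each $i>j$, at most $c_i$ guards covering $W_i\subseteq B_{i+1}$;
- if $j=0$, a singleton in $C\setminus J$, which exists because $H[C]$ has an edge;
- if $j\ge1$, at most $2a$ guards that separate two vertices $x,x'\in W_{j-1}$ in $H[R_0]$. Theorem 3.1 supplies them, because $W_{j-1}$ is disjoint from $J$ and is not cheap.

By (1), we have used at most $c_j$ guards, so $X\in\mathcal X$. By (2), $X$ contains $N(C)\cap R_j$. Hence every component of $H[R_j\setminus X]$ that meets $C$ lies in $C$. Since $X\cap J=\emptyset$, the family $\mathcal M$ computed for this chain, $j$ and $X$ covers $J$.

We next check that $C\notin\mathcal M$. For $j=0$, every hull misses the chosen singleton. For $j\ge1$, let $K\subseteq C$ be a component of $H[R_j\setminus X]$. The vertices $x$ and $x'$ cannot both have neighbors in $K$, since that would give a path whose interior avoids $X$. Say $x$ has none. As $x\in B_j$, we have $x\in D_j(K)$. But $x$ has a neighbor in $C$, and this neighbor lies outside $\mathrm{hull}_j(K)$. So step 3 adds the product for $\mathcal M$.

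Finally, let $C'=\mathrm{hull}_j(K)\in\mathcal M$, and consider the chain (3). Its sets $B_1,\dots,B_j$ are unchanged. Its next boundary set satisfies
$$N(C')\cap R_j\subseteq N(K)\cap R_j\subseteq X,$$
by Lemma 7(1) if $j\ge1$ and trivially if $j=0$. Its later boundary sets are empty. Every guard for $J$ is a guard for $J\cap C'$, so $J\cap C'$ fits this chain. By induction, $\langle C'\rangle$ represents $J\cap C'$. The product therefore represents $J$, which proves the claim.

Now let $I$ be any independent set of $H$. Lemma 5 gives $X\in\mathcal X$ that avoids $I$ and meets every induced $S_t$. For each component $K$ of $H-X$, the set $I\cap K$ fits the constant chain $(K,\dots,K)$. Hence the root represents $I$. □

## 5 SEARCH, COUNTING AND LOWER BOUNDS

A *DNNF* is a Boolean circuit of AND and OR gates over literals and constants in which the inputs of each AND gate use disjoint sets of variables [11]. An index becomes a DNNF when we read products as AND and unions as OR. At each union, we conjoin each child with the negative literals for the vertices of the union's scope that lie outside its own. At the root we do the same for the vertices outside its scope. The size grows by a factor $O(n)$, and the satisfying assignments are exactly the represented sets.

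We use two published results about these circuits.

- Counting the satisfying assignments of a DNNF has an FPRAS, with time polynomial in the circuit size (Meel and de Colnet [22]).
- Every DNNF for a monotone CNF formula with bounded clause size and boundedly many occurrences of each variable has size $2^{\Omega(w)}$, where $w$ is the treewidth of the formula (Amarilli et al. [5]).

### 5.1 The Tractable Classes

*Proof of Theorem 1.1(A).* Part (1) follows from Lemma 1 and Theorem 4.2.

Make all products binary. Replace each node $g$ by nodes $(g,p,q)$, representing its sets with $p$ vertices in $U$ and $q$ in $V$. For a union, take the union of the corresponding nodes of its children. For a product of $g_1$ and $g_2$, take the union of the products of $(g_1,p_1,q_1)$ and $(g_2,p-p_1,q-q_1)$ over all $p_1,q_1$. Remove the nodes that represent no set, from the leaves upward. All this takes polynomial time.

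The surviving copies of the root give exactly the feasible pairs $(p,q)$. Choose one that maximizes $pq$ under the size constraints. To recover a biclique, follow one child of each union and all children of each product. This proves (2).

For (3), convert the copy of the root for $(p,q)$ to a DNNF and apply [22]. If that copy was removed, the count is zero. Fixing variables in a DNNF leaves a DNNF, so the counting-to-sampling reduction for self-reducible problems [18] gives the sampler. □

Summing over $(p,q)$ also gives an FPRAS for the number of independent sets in bipartite graphs with no induced $sS_t$, for every fixed $s$ and $t$.

### 5.2 The Intractable Classes

*Proof of Theorem 1.1(B).* By symmetry, assume that no member of $\mathcal F$ has a $V$-centered claw forest as its complement. Let $g\ge3$ exceed the number of vertices of every member.

Call $H$ *stretched* if it has maximum degree at most three, it has no cycle shorter than $g$, and its degree-three vertices lie in $V$ at pairwise distance at least $g$. Every induced subgraph of such an $H$ on fewer than $g$ vertices is a $V$-centered claw forest. So the complement of a stretched graph is $\mathcal F$-free.

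*Index size.* There are arbitrarily large cubic graphs of linear treewidth, for instance cubic expanders [14]. Replace each edge by a path of $2g$ edges. The result $H$ is bipartite, is stretched when the original vertices are placed in $V$, and has treewidth $\Omega(n)$. After negating all literals, an index of its complement gives a DNNF for $\bigwedge_{uv\in E(H)}(x_u\vee x_v)$. The bound of [5] proves (1).

*Search and counting.* We reduce from Clique. Let the input graph have $n_0$ vertices and $m_0$ edges, and let $k$ be the target size. Put $b=\binom k2$. We may assume that $3\le k\le n_0$ and $b\le m_0$. Set
$$L=g(m_0+1)^2(n_0+2),\qquad M=(n_0+1)L,\qquad \sigma=kL+bM.$$

Replace every vertex by a cycle on $L$ vertices. Replace every edge by a *link*, a path with $M$ interior vertices joining the two corresponding cycles. Place the ends of different links on a cycle at distance at least $g$. The resulting graph $\Lambda$ has $n_1=n_0L+m_0M$ vertices.

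For $S\subseteq V(\Lambda)$, let $\mathrm{ex}(S)$ be the number of edges inside $S$ minus $|S|$. A cycle contributes $0$ to this quantity if it is contained in $S$ or disjoint from it, and at most $-1$ otherwise. The edges and interior vertices of a link contribute $1$ if the whole link, with its ends, lies in $S$, and at most $0$ otherwise. Hence $\mathrm{ex}(S)\le m_0$.

A $k$-clique gives a set with $|S|=\sigma$ and $\mathrm{ex}(S)=b$. If there is no $k$-clique, then
$$\mathrm{ex}(S)\ge b\quad\Longrightarrow\quad |S|\ge\sigma+L. \tag{4}$$
Indeed, $S$ must contain at least $b$ whole links. If it contains more, then $|S|\ge(b+1)M\ge\sigma+L$. If it contains exactly $b$, then it contains every cycle it meets. These $b$ links meet at least $k+1$ cycles, which again gives (4).

Put $p=n_1+m_0$. Let $H$ be the incidence graph of $\Lambda$, with the edges of $\Lambda$ in $U$ and its vertices in $V$. Add $p-\sigma-b\ge0$ isolated vertices to $U$ and $m_0+\sigma$ isolated vertices to $V$. This graph is stretched, and we let $G$ be its complement.

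Consider a biclique of $G$. Let $S$ be the set of vertices of $\Lambda$ that it omits, and let $\Delta=|S|-\sigma$. Every edge of $\Lambda$ that the biclique uses lies inside $S$. Its two sides therefore have sizes at most
$$p+\Delta+\mathrm{ex}(S)-b\qquad\text{and}\qquad p-\Delta.$$
For every $S$, some biclique attains both bounds. So a $k$-clique gives a $(p,p)$-biclique.

Suppose that there is no $k$-clique. If $\mathrm{ex}(S)<b$, the two sizes sum to less than $2p$, so their product is less than $p^2$. Otherwise $\Delta\ge L$ by (4), and the product is at most
$$(p+\Delta+m_0)(p-\Delta)\le p^2-L^2+pm_0<p^2.$$
The last inequality holds because $p\le(m_0+1)(n_0+2)L$.

Thus a $k$-clique exists if and only if $G$ has a biclique with at least $p^2$ edges, and if and only if $G$ has a $(p,p)$-biclique. This proves (2). An FPRAS would distinguish a zero count from a positive one. That would give NP $\subseteq$ BPP and hence NP = RP, which proves (3). □

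## 6 RELATED WORKS

**Maximum biclique search.** Practical exact solvers include progressive bounding [21] and the pivot-based and cover-based algorithms of [1]. An $O(1.30052^n)$ algorithm for bicliques with prescribed side sizes appears in [6]. Our hardness proof uses the cycle-and-path construction of Feige and Seltser for dense subgraphs of maximum degree three [12]. Its use of a balanced biclique as the extremal case of the product objective parallels [19].

**Independent sets with forbidden patterns.** Claw forests arise as a complexity boundary through Alekseev's subdivision argument [4]. Excluding one gives a quasi-polynomial algorithm for maximum weight independent set [13]. Polynomial algorithms are known under further restrictions, notably the exclusion of a large induced biclique [10, 16]. Our complements may contain arbitrarily large bicliques. Moreover, maximum weight independent set is easy on all bipartite graphs, so its tractability does not determine that of the problems studied here.

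Several of our tools have predecessors. Theorem 3.1 is an analogue of the loose separability theorem of Hajebi and Spirkl [16], with guards in place of sets of small independence number. Combining minimax with nets to separate from an unknown independent set follows Bousquet, Lagoutte and Thomassé [8]. Growing an induced path behind successive separators goes back to Gyárfás [15]. Weißauer [28] relates treewidth to pairwise separability when long induced cycles are absent. Working over polynomially many candidate subproblems follows [2, 7]. To our knowledge, the chains of hulls and the resulting index are new.

**Counting and factorized representations.** Our index is a form of DNNF [11], and is close to factorized representations of query results [24]. The counting algorithm for such circuits is due to Meel and de Colnet [22]. Our contribution is to construct one of polynomial size. For arbitrary bipartite graphs, Liu and Yin [20] approximate the number of independent sets in time $\exp(\widetilde O(n^{1/3}))$ at fixed accuracy.

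## 7 CONCLUSION

For classes of bipartite graphs defined by finitely many forbidden induced subgraphs, tameness determines the complexity of maximum biclique search, the complexity of approximate $(p,q)$-biclique counting, and the size of a factorized index. Two questions remain open. Our index may represent a biclique more than once, so it does not give exact counts, and we do not know whether exact counting is polynomial on all tame classes. We also do not know how far the exponent can be reduced.
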